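# On the Cost of Stateless Fairness: Match-and-Drop Queues Need Θ(√N) Draws under Bounded Overload

Claude

*Autonomous unpublished manuscript*

**Abstract.** CHOKe manages a FIFO queue without per-flow state, by drawing packets from the buffer and dropping them on a flow match. Its classical protection bounds concern a steady state, and Eshete and Jiang showed that they fail when a sender changes its rate. This paper determines, up to constant factors, what it costs a match-and-drop scheme to be fair to $N$ flows with arbitrary time-varying rates. We assume equal-size packets and a total arrival rate of at most a fixed multiple $P$ of the link capacity. A scheme that learns about flows only by matching, and draws $o(\sqrt N)$ packets per arrival or transmission slot, is asymptotically no fairer in the worst case than random dropping. Conversely, $O_{\varepsilon,P}(\sqrt N)$ draws per slot suffice to give every flow, in expectation, a fraction $1-\varepsilon$ of its max-min share in every frame of $O_{\varepsilon,P}(N)$ slots. The scheme that does so draws by buffer address and keeps only $O(\log^2N)$ bits of registers between slots. Its constants are large, so we also analyze a simple random rule that protects light flows with small constants.

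## I. Introduction

### A. Overview on Flow Protection

A router can protect well-behaved flows by scheduling or by dropping. Fair queueing [1] separates the flows and gives each its max-min share, at the price of per-flow state. Queue management schemes such as RED [2] keep one FIFO queue and almost no state, but reward whoever sends fastest.

Most intermediate designs store flow information somewhere. It may be kept in edge routers and packet labels [3], in hashed counters [4], or in a table of recent headers [5], [6]. Das et al. [7] proved space lower bounds and concluded that approximate max-min fairness requires per-flow state.

A router already stores its queued packets, however, and can read them again. This suggests the question: **how many packets must a stateless FIFO queue look at in order to be fair, whatever the senders do?**

### B. CHOKe

CHOKe [8] looks at one. It compares each arriving packet with a random queued packet, and drops both if they belong to the same flow. In equilibrium with many TCP flows, one constant-rate UDP flow gets at most $1/(e+1)\approx26.9\%$ of the link [9]. Eshete and Jiang [10] showed that the flow can take far more just after its rate changes.

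There are many variants. Multi-drop CHOKe [8], gCHOKe [11] and CHOKeD [12] compare the arrival with several packets. WARD [13] draws two packets and also compares them with each other. Stanojević and Shorten [14] proposed a stateless scheme aimed at max-min fairness among TCP sources. To our knowledge, no scheme of this family has been proved fair for arbitrary senders, and the number of draws needed has not been determined.

### C. Contribution of This Paper

We consider equal-size packets, at most $P$ arrivals per transmission slot, and schemes that learn about flows only through matching tests. Random dropping guarantees each flow a fraction $1/P$ of its max-min share. We prove three results.

- *Lower bound.* With $c$ tests per arrival on average, no scheme guarantees more than a fraction $1/P+8c/N$, even with unlimited memory and constant-rate traffic (Theorem 1). To beat $1/P$ by a constant, a scheme that compares only with the arriving packet needs $\Omega(N)$ draws. A scheme that compares all drawn packets with each other needs $\Omega(\sqrt N)$.
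- *A simple rule.* In each slot, sample $O(P\sqrt N)$ queued packets on average, and drop all but the oldest sampled packet of each flow. For large $N$ and a large buffer, a flow that stays below rate $\theta/N$ then loses at most about a fraction $\pi^2\theta/4$ of its packets, whatever the others do (Theorem 2).
- *Max-min fairness.* A stateless scheme with $O_{\varepsilon,P}(\sqrt N)$ addressed draws per slot gives each flow, in expectation, a fraction $1-\varepsilon$ of its max-min share in every frame of $O_{\varepsilon,P}(N)$ slots (Theorem 3).

Thus the best attainable fairness rises from $1/P$ to $1$ at the scale of $\sqrt N$ draws. Fairness through every transient costs the same order of draws as fairness for constant rates. If a table of $s$ headers is allowed in addition to $d$ draws, the threshold is $d(d+s)=\Theta(N)$, provided $d$ is at least a constant multiple of $\log N$ (Corollary 1).

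These results do not conflict with [7], since the buffer itself holds $\Omega(N)$ headers. They show that the buffer, changed only by dropping, can replace the flow table.

### D. Structure of Paper

Sec. II gives the model, and Sec. III the motivation. Sec. IV contains the results. Sec. V evaluates the bounds numerically, and Sec. VI concludes. The lemmas are proved in the Appendix.

## II. System Model and Notation

Time is slotted. In each slot at most $P$ packets arrive, where $P\ge2$ is an integer, and at most one packet is transmitted. Packets leave in arrival order. The buffer is finite and initially empty. Senders may collude and may adapt to everything that has happened so far.

A *test* asks whether two packets belong to the same flow. A *match-and-drop scheme* is any randomized algorithm that sees arrival times and buffer positions, but learns about flows only through tests.

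A *draw* reads the header in one buffer cell, chosen at random or by address. A dropped packet leaves an empty cell, which the link skips at no cost. Draws are made in *rounds*, with at most one round per arrival and one more per slot. In a round, the scheme may test the drawn packets and the arriving packet, if any, against each other and against a table of $s$ stored headers.

A scheme is *stateless* if $s=0$, it writes nothing into packets, and it carries only polylogarithmically many bits of registers between rounds. It may hold the drawn headers in scratch memory during a round. All pairwise tests among $d$ headers can be answered by one sort.

Divide time into *frames* of $T$ slots. In a given frame, let flow $i$ send $n_i$ packets, and put
$$F=\sum_i n_i,\qquad S(x)=\sum_i\min(n_i,x).$$
If $F>T$, the *fair level* $\varphi$ is defined by $S(\varphi)=T$. Otherwise $\varphi=\infty$. The max-min share of flow $i$ is $\min(n_i,\varphi)$. With at most $N$ flows, $\varphi\ge T/N$.

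A scheme is **$\alpha$-fair** for $N$ flows and frame length $T$ if the following holds for every arrival sequence from at most $N$ flows. For every frame and every flow $i$, the expected number of its $n_i$ packets that are eventually transmitted is at least $\alpha\min(n_i,\varphi)$. Keeping $\min(F,T)$ random packets of each frame is $1/P$-fair and uses no tests.

**Table I. Notation**

| Symbol | Description |
|---|---|
| $N$ | number of flows |
| $P$ | maximum number of arrivals per slot |
| $B$ | buffer size in packets |
| $d$, $s$ | draws per round, table size |
| $T$, $F$ | frame length, arrivals in the frame |
| $n_i$, $\varphi$ | demand of flow $i$, fair level |

## III. Motivation and Background

### A. Motivating Examples

*Example 1.* A UDP flow sends at three times the link capacity and then stops. In the model of [10], its utilization under CHOKe rises from 21% to 67%. Its queued packets are thinned only by its own later arrivals, so stopping turns the thinning off.

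*Example 2.* Take $P=10$, with 5000 heavy flows and 5000 very light flows, interleaved at random. Fair queueing would deliver almost all light packets. Under CHOKe an arrival rarely finds a match, and Theorem 1 shows that the light flows lose at least 89% of their packets.

### B. Observation and Objective

Both failures come from tying every test to an arriving packet. If drawn packets are compared with each other once per slot, no sender can turn the thinning off. Moreover, $d$ draws then give about $d^2/2$ tests, so by the birthday effect matches appear once $d$ is of order $\sqrt N$.

Matches alone do not give max-min fairness. A match shows that a flow has two packets, whereas fairness depends on whether it has more than $\varphi$. A round of $O(\sqrt N)$ random draws rarely sees a flow of share $1/N$ three times, and a stateless scheme cannot keep per-flow tallies across rounds. The main task is therefore to count the packets of all flows without counters.

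### C. Background on Steady State Models

The analyses in [9], [11] solve fixed-point equations for one constant-rate flow. Their bounds, 26.9% for CHOKe and 20.5% for gCHOKe, do not decrease with $N$. The analysis in [10] follows a single rate change in a fluid model with constant backlog. We use none of these approximations and work directly with packets.

## IV. Fairness without a Steady State

### A. Indistinguishability Argument

Let $N$ be even and $0<\lambda<1$. Call $N/2$ of the flows *light* and the others *heavy*. In the *test traffic*, exactly $P$ packets arrive per slot. Each is independently light with probability $\lambda$, and its flow is uniform within its class.

**Theorem 1.** *Suppose that, on the test traffic, a match-and-drop scheme makes at most $cPn$ tests in expectation during the first $n$ slots, for every $n$. Then the long-run expected fraction of light packets that it transmits is at most*
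$$\frac1P+\frac{8c}{N}.\tag{1}$$
*If the same $c$ is valid for every $\lambda$, and the scheme is $\alpha$-fair for $N$ flows and some $T\ge N$, then $\alpha$ is also at most (1).*

*Proof.* Consider the first $n$ slots, and call a packet *kept* if it is not dropped during them. Fix a packet $p$. Let $\mathcal R$ consist of the scheme's random bits and the flows of all other packets. It determines a *reference run*, in which every test involving $p$ is answered "no". Let $t$ be the number of these tests, and put $\pi_p=\min(1,2t/N)$.

The real run follows the reference run until $p$ is first tested against a packet of its own flow. Any given flow is the flow of $p$ with probability at most $2/N$, whether or not we condition on $p$ being light. In both cases, the two runs differ with probability at most $\pi_p$. Hence
$$\Pr(p\text{ kept}\mid p\text{ light},\mathcal R)\le\Pr(p\text{ kept}\mid\mathcal R)+\pi_p.\tag{2}$$
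Indeed, if the reference run keeps $p$, the right side is at least 1. Otherwise the left side is at most $\pi_p$.

For $0\le u<t$, the real run reaches the $(u+1)$-st test involving $p$ with probability at least $1-2u/N$. Summing over $u<\min(t,N/2)$ gives
$$\mathbb E[\text{tests involving }p\mid\mathcal R]\ge\tfrac12\min(t,N/2)=N\pi_p/4 .$$
Each test involves two packets, so $\sum_p\mathbb E\pi_p\le8cPn/N$. At most $n+B$ packets are kept. Averaging (2) over $\mathcal R$ and the $Pn$ packets, and letting $n\to\infty$, gives (1).

For the last claim, the demand $n_i$ of a light flow in a frame is binomial with mean $\nu=2\lambda PT/N$. For integers $k\ge0$ and real $x\ge1$ we have $\min(k,x)\ge k-k(k-1)/x$. Since $\varphi\ge T/N\ge1$,
$$\mathbb E\min(n_i,\varphi)\ge\nu-\nu^2N/T=\nu(1-2\lambda P).$$
So $\alpha(1-2\lambda P)$ is at most (1). Let $\lambda\to0$. ∎

**Remark:** The theorem places no limit on memory or on how packets are chosen. For CHOKe, $c\le1$. For gCHOKe, $c\le2$, because each arrival causes at most one failed test and each successful test removes a queued packet. Schemes that hash flow identifiers into counters, such as [4], are outside the model.

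### B. Pairwise Thinning Model

The *sweep rule* has one parameter $q$ and no registers. In each slot it does the following.

1. Admit the arrivals, dropping those that do not fit.
2. Draw each queued packet independently with probability $q$.
3. Drop every drawn packet that matches an older drawn packet.
4. Transmit the head packet, if there is one.

Fix $\beta\in(0,1/2)$, an integer $\tau\ge N/\beta$, and a number $0<\kappa\le\tau$ such that
$$(1-2\beta)\kappa\ \ge\ \pi\sqrt{N/2}+\ln(1+P\kappa).\tag{3}$$
Set $q=\kappa/\tau$, $B=P\tau$ and $\delta=e^{-\beta^2\tau/3}$. The expected number of draws per slot is at most $qB=P\kappa$.

A large backlog shared by $N$ flows contains many matching pairs, so it thins quickly. Kingman's coalescent comes down from infinity for the same reason [15]. This gives a delay bound that the senders cannot defeat.

**Lemma 1.** *Suppose there are at most $N$ flows. For any slot $t$, with probability at least $1-\delta$, all packets queued after the arrivals of slot $t$ are gone by the end of slot $t+\tau-1$.*

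**Theorem 2.** *Run the sweep rule with these parameters and at most $N$ flows. Let $A_t$ be the number of packets that a given flow sends in slots $t-\tau+1,\dots,t$. The expected number of its packets dropped in slot $t$ is at most*
$$q^2\,\mathbb E\binom{A_t}{2}+P(\tau+1)\delta.\tag{4}$$
*In particular, if always $A_t\le\theta\tau/N$, its expected loss is at most a fraction $\kappa^2\theta/(2N)$ of its expected traffic, plus $P(\tau+1)\delta$ packets per slot.*

*Proof.* By Lemma 1, with probability at least $1-\delta$, no packet from slot $t-\tau$ or earlier remains at the start of slot $t$. On this event the buffer does not overflow in slot $t$, and the flow has at most $A_t$ packets in it. Its number of drops is at most the number of drawn pairs among those packets. Off this event, at most $B+P$ packets are dropped in the slot. This proves (4).

For the last claim, use $\binom{A_t}{2}\le A_t\theta\tau/(2N)$ and sum over $t$. Each packet is counted in at most $\tau$ of the $A_t$. ∎

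**Remark:** For fixed $P$ and $\beta$, the least $\kappa$ in (3) is asymptotic to $\pi\sqrt{N/2}/(1-2\beta)$ as $N\to\infty$. The loss fraction then tends to $\pi^2\theta/(4(1-2\beta)^2)$. The bound (4) holds in every slot and involves only the flow's own recent traffic.

### C. Analysis on Max-Min Fairness

The sweep rule protects flows well below the equal share. To reach the max-min share, we count packets with Morris's approximate counter [16]. Such a counter moves from level $j-1$ to level $j$ with a probability that decreases geometrically in $j$. We run one for every flow without storing any of them. The packet at which a flow reaches level $j$ is singled out by dropping the other candidates.

#### 1) Model parameters

Given $\varepsilon\in(0,1)$, put
$$\xi=\varepsilon/20,\qquad\eta=\xi^2,\qquad\gamma=\eta^3,\qquad M=2\eta^{-14},$$
$$g_j=\eta^{-4}(1+\gamma)^j,\qquad r_j=g_1+\dots+g_j .$$
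Let $j(x)$ be the largest $j\ge0$ with $r_j\le(1-\eta)x$. Take $T\ge M$, and set
$$J=j(PT),\qquad j_0=j((1-\xi)M).$$
Since $r_j$ grows geometrically, $J=O_{\varepsilon,P}(\log T)$.

#### 2) The scheme

The packets that arrive in one frame are trimmed during the next frame and transmitted during the one after it. If $F\le T$, nothing is dropped.

Otherwise, after the frame has closed, each of its $F$ positions receives a random *color*. Ideally the colors are independent, and color $j\in\{1,\dots,J\}$ has probability $1/g_j$. The other positions are *plain*. A position is colored with probability at most $\sum_{j\ge1}1/g_j=\eta$. Colors are not stored. They are recomputed from the position and a seed of $O(\log^2T)$ bits, as specified in the Appendix.

For $j=1,\dots,J$, perform the following operations on the frame's packets that are still in the buffer.

1. Drop every packet of color $j$ that matches an older packet of color $j$. The remaining packets of color $j$ are the *markers* of step $j$. Each flow has at most one.
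2. Drop every colored packet that matches a younger marker of step $j$. Count the plain packets that match an older marker of step $j$. Let $K_j$ be the total number of plain packets minus this count.
3. If $j\ge j_0$ and $K_j\ge T$, drop the plain packets just counted and leave the loop.

Finally, drop all colored packets. If more than $T$ plain packets remain, keep a uniformly random subset of size $T$.

**Lemma 2.** *For $T\ge T_0(\varepsilon,P)$, this procedure can be carried out in $T$ rounds of at most $9P\sqrt T$ draws. Between rounds it needs only the seed and $O(\log T)$ further bits.*

#### 3) Properties of the markers

For the analysis, let the loop run through all $J$ steps without operation 3. For a given flow, let $k_l$ be the number of its plain packets older than its marker of step $l$. If it has no such marker, or if $l=\infty$, let $k_l$ be the number of all its plain packets. Then $K_l$ is the sum of $k_l$ over the flows.

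**Lemma 3.** *Let $\eta^{-14}\le x\le PT$. Consider a flow with $n\ge1$ packets, and put $z=\min(n,x)$. There are random variables $U,D\ge0$ with $\mathbb EU\le2\eta z$ and $\mathbb ED\le8\eta z$ such that*
$$k_l\le z+U\quad\text{for all }l\le j(x),$$
$$k_l\ge z-D\quad\text{for all }l\ge j(x),\text{ including }l=\infty .$$

So step $j(x)$ clips every flow at about $x$ packets, and the loop raises this level until the frame is full.

**Theorem 3.** *Let $P\ge2$, $\varepsilon\in(0,1)$ and $T\ge T_0(\varepsilon,P)$. The scheme above is stateless. It uses one round of at most $9P\sqrt T$ draws per slot, $O(\log^2T)$ bits of registers and $3PT$ buffer cells, and its delay is at most $3T$.*

*In a frame with $F\le T$ it drops nothing. In a frame with $F>T$ and any number of flows, put $y=\max(\varphi,M)$. Given the frame's arrivals, the expected number of transmitted packets of flow $i$ is at least*
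$$(1-\varepsilon)\,\min(n_i,y)\,\frac{T}{S(y)}.\tag{5}$$
*In particular, the scheme is $(1-\varepsilon)$-fair for $N\le T/M$ flows.*

*Proof.* The resource bounds follow from Lemma 2, since at most three frames are present at a time. Fix a frame with $F>T$. Let $\sigma$ be the step at which the loop is left, with $\sigma=\infty$ if operation 3 never applies. Put $x_-=(1-\xi)y$. Since $M\le y\le T$, Lemma 3 applies to $x_-$.

*The loop does not stop too early.* Let $E_1=\{\sigma\ge j(x_-)\}$. If $y=M$, this event is certain by the choice of $j_0$. Otherwise $y=\varphi$, and the set $H=\{i:n_i>\varphi\}$ is nonempty. For all $l\le j(x_-)$, Lemma 3 gives
$$K_l\le\sum_{i\notin H}n_i+\sum_{i\in H}(x_-+U_i)=T-\xi\varphi|H|+\sum_{i\in H}U_i .$$
The last sum has mean at most $2\eta\varphi|H|$. By Markov's inequality, $\Pr(E_1^c)\le2\eta/\xi=2\xi$.

*The loop does not keep too much.* Let $E_2=\{K_\sigma\le(1+2\xi)S(y)\}$. If $F\le(1+\xi)S(y)$, this event is certain. Otherwise choose $x_+\in(y,F)$ with $S(x_+)=(1+\xi)S(y)$, and apply Lemma 3 at $x_+$ to every flow. Suppose the resulting variables satisfy
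$$\sum_i(U_i+D_i)\le\xi S(y).\tag{6}$$
Then $K_{j(x_+)}\ge S(y)\ge T$. As $j(x_+)\ge j_0$, we get $\sigma\le j(x_+)$, and so
$$K_\sigma\le S(x_+)+\sum_iU_i\le(1+2\xi)S(y).$$
The left side of (6) has mean at most $10\eta S(x_+)$. Hence $\Pr(E_2^c)\le10\xi(1+\xi)\le11\xi$.

*The share of flow $i$.* Put $z=\min(n_i,x_-)\ge(1-\xi)\min(n_i,y)$, and take $D$ from Lemma 3 at $x_-$. On $E_1$, at least $z-D$ plain packets of the flow survive the loop. On $E_2$, the final selection keeps each with probability at least $T/((1+2\xi)S(y))$. The expected number transmitted is therefore at least
$$\frac{z\Pr(E_1\cap E_2)-\mathbb ED}{1+2\xi}\cdot\frac T{S(y)}\ \ge\ \frac{(1-14\xi)(1-\xi)}{1+2\xi}\,\min(n_i,y)\,\frac T{S(y)} .$$
The first factor on the right is at least $1-17\xi\ge1-\varepsilon$, which proves (5).

With at most $T/M$ flows we have $\varphi\ge M$. Then $y=\varphi$ and $S(y)=T$. ∎

**Remark:** Eshete and Jiang [10] ask how much bandwidth a rogue flow can steal. Under this scheme, with at most $T/M$ flows, no coalition exceeds its total max-min share in any frame by more than $\varepsilon T$ in expectation. This holds because the remaining flows receive a fraction $1-\varepsilon$ of theirs.

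**Corollary 1.** *Fix $P\ge2$ and $\alpha\in(1/P,1)$. There are positive constants $c_1,c_2,c_3$, depending only on $\alpha$ and $P$, such that the following hold for every even $N$.*

*(a) Every $\alpha$-fair match-and-drop scheme with $T\ge N$, at most $d\ge1$ draws per round and table size $s$ has $d(d+s)\ge c_1N$.*

*(b) There is a stateless $\alpha$-fair scheme with $d\le c_2\sqrt N$ and $T=\Theta(N)$.*

*(c) If $d(d+s)\ge c_3N$ and $d\ge c_3\log N$, there is an $\alpha$-fair scheme with these $d$ and $s$, and with $T=\Theta(N)$.*

*Proof.* (a) A round has at most $\binom{d+1}2+(d+1)s\le2d(d+s)$ distinct tests. On the test traffic there are at most $3/2$ rounds per arrival. Theorem 1 gives $\alpha\le1/P+24d(d+s)/N$.

(b) Use Theorem 3 with $\varepsilon=1-\alpha$ and $T=\lceil\max(M,T_0)\rceil N$.

(c) See the Appendix. ∎

When only the light flows need protection, their number does not matter.

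**Corollary 2.** *Let $T\ge\max(T_0,LM/\varepsilon)$. Suppose that, apart from $L$ arbitrary flows, each flow sends at most $M$ packets in a frame, and that these light flows send at most $T$ in total. Then each light flow loses at most a fraction $2\varepsilon$ of its packets in expectation. Thus $O_{\varepsilon,P}(\sqrt L)$ draws per slot suffice against $L\ge1$ rogue flows.*

*Proof.* Assume $F>T$. Either $S(y)=T$, or $S(y)=S(M)\le T+LM\le(1+\varepsilon)T$. Apply (5). ∎

## V. Evaluation

We report no simulations. The numbers below are consequences of the theorems.

Take the test traffic with $P=2$ and $\lambda=0.0025$, so that each light flow sends at rate $0.01/N$. For the sweep rule, take $\beta=0.02$ and $\tau=50N$. Here $\mathbb E\binom{A_t}2\le(0.01\,\tau/N)^2/2$, so (4) bounds the loss fraction by $0.01\,\kappa^2/(2N)$ plus a negligible term.

The rule makes at most $\kappa$ draws per arrival on average. Table II compares it with any scheme that makes as many draws but tests them only against the arriving packet.

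**Table II. Fraction of light packets delivered**

| $N$ | $\kappa$ | Sweep rule (Theorem 2) | Matching against the arrival only (Theorem 1) |
|---|---|---|---|
| $10^4$ | 238 | at least 97.1% | at most 69.1% |
| $10^6$ | 2323 | at least 97.3% | at most 51.9% |

The scheme of Theorem 3 settles the order of growth, but is not a practical proposal. Its unoptimized constant is $M=2(20/\varepsilon)^{28}$. It also holds packets back while their frame is trimmed, so it is not work-conserving.

## VI. Conclusion

For equal-size packets and bounded overload, $\Theta(\sqrt N)$ draws per round are necessary and sufficient for a stateless match-and-drop queue to approximate max-min fairness in expectation. Below that scale, matching gives asymptotically no worst-case advantage over random dropping. At that scale, fairness can be enforced frame by frame against arbitrary colluding senders. Comparing drawn packets with each other is essential, since comparing them only with arrivals takes $\Omega(N)$ draws.

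We have not determined the best dependence on $\varepsilon$ and $P$, or the cost for stateless schemes that may hash flow identifiers. Our guarantees are relative to what each flow sends, and we have not analyzed how TCP reacts to the resulting losses.

## References

[1] A. Demers, S. Keshav and S. Shenker, "Analysis and simulation of a fair queueing algorithm," ACM SIGCOMM, 1989.

[2] S. Floyd and V. Jacobson, "Random early detection gateways for congestion avoidance," *IEEE/ACM Trans. Networking* 1(4), 1993.

[3] I. Stoica, S. Shenker and H. Zhang, "Core-stateless fair queueing," *IEEE/ACM Trans. Networking* 11(1), 2003.

[4] W. Feng, D. Kandlur, D. Saha and K. Shin, "Stochastic Fair Blue: A queue management algorithm for enforcing fairness," IEEE INFOCOM, 2001.

[5] R. Pan, L. Breslau, B. Prabhakar and S. Shenker, "Approximate fairness through differential dropping," *ACM Computer Communication Review* 33(2), 2003.

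[6] P. Chhabra et al., "XCHOKe: Malicious source control for congestion avoidance at Internet gateways," IEEE ICNP, 2002.

[7] A. Das, D. Dutta, A. Helmy, A. Goel and J. Heidemann, "Low-state fairness: Lower bounds and practical enforcement," IEEE INFOCOM, 2005.

[8] R. Pan, B. Prabhakar and K. Psounis, "CHOKe: A stateless active queue management scheme for approximating fair bandwidth allocation," IEEE INFOCOM, 2000.

[9] A. Tang, J. Wang and S. H. Low, "Understanding CHOKe: Throughput and spatial characteristics," *IEEE/ACM Trans. Networking* 12(4), 2004.

[10] A. Eshete and Y. Jiang, "On the transient behavior of CHOKe," arXiv:1202.1456, 2012.

[11] A. Eshete and Y. Jiang, "Protection from unresponsive flows with geometric CHOKe," arXiv:1202.0789, 2012.

[12] S. Manzoor, "CHOKeD: A fair active queue management system," arXiv:1712.09726, 2017.

[13] Ho et al., the WARD scheme, 2007, as described in [12, Sec. 2.2.9].

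[14] R. Stanojević and R. Shorten, "Beyond CHOKe: Stateless fair queueing," NET-COOP, 2007. Also Ch. 4 of R. Stanojević, Ph.D. thesis, NUI Maynooth, 2007.

[15] J. F. C. Kingman, "The coalescent," *Stochastic Processes and their Applications* 13, 1982.

[16] R. Morris, "Counting large numbers of events in small registers," *Communications of the ACM* 21(10), 1978.

[17] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, Theorem 3.1.

[18] N. Nisan, "Pseudorandom generators for space-bounded computation," *Combinatorica* 12(4), 1992.

## Appendix

### Proof of Lemma 1

Call the packets in question the *cohort*. They form a prefix of the queue, so later arrivals cannot cause them to be dropped. Let $m_u$ be the cohort's size just before the draws of slot $u\ge t$, and let $X_u$ be the number of its packets dropped in that slot. The head packet is never dropped. Hence $m_{u+1}=m_u-X_u-1$ whenever $m_u>0$.

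*Mean thinning.* Put $G(v)=v-1+e^{-v}$, which is convex and increasing for $v\ge0$. A flow with $n$ packets in the cohort loses on average
$$\sum_{a=0}^{n-1}q\bigl(1-(1-q)^a\bigr)\ \ge\ \int_0^{q(n-1)_+}(1-e^{-v})\,dv=G\bigl(q(n-1)_+\bigr)$$
of them. Let $e_u$ be the mean of $X_u$ given the past. Jensen's inequality over the $N$ flows gives
$$e_u\ge\Gamma(m_u),\qquad \Gamma(m):=N\,G\bigl(q(m-N)_+/N\bigr).$$

*Variance.* The Efron–Stein inequality [17] states that a function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_a\mathbb E(f-f_a)^2$, whenever $f_a$ does not depend on variable $a$. If $V$ cohort packets of a flow are drawn, the flow loses $f=(V-1)_+$ of them. Let $f_a$ be the value with packet $a$ left undrawn. Then
$$\sum_a(f-f_a)^2=V\mathbf 1\{V\ge2\}\le2f.$$
Different flows are drawn independently, so the conditional variance of $X_u$ is at most $2e_u$.

Put $Y_u=(1+X_u)/(1+e_u)$, which equals 1 if $m_u=0$. Its conditional mean is 1, and its conditional second moment is at most $1+2e_u/(1+e_u)^2\le3/2$. Since $Y_u\ge0$, the conditional mean of $e^{-\omega Y_u}$ is at most $\exp(-\omega+3\omega^2/4)$ for $\omega>0$. Taking $\omega=2\beta/3$ gives
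$$\Pr\Bigl(\sum_{u=t}^{t+\tau-1}Y_u\le(1-\beta)\tau\Bigr)\le e^{-\beta^2\tau/3}=\delta.\tag{7}$$

*Potential.* Define $\Psi(m)=\int_0^m dx/(1+\Gamma(x))$. As $\Gamma$ is nondecreasing, $\Psi(m_u)-\Psi(m_{u+1})\ge Y_u$ whenever $m_u>0$. So if the cohort outlasts slot $t+\tau-1$, the sum in (7) is at most $\Psi(B)$.

The inequality $e^{-v}\ge(2-v)/(2+v)$ gives $G(v)\ge v^2/(2+v)$. Therefore
$$\Psi(B)\le N+\frac Nq\int_0^{qB/N}\frac{2+v}{2+Nv^2}\,dv\le N+\frac1q\Bigl[\pi\sqrt{N/2}+\ln(1+qB)\Bigr].$$
By (3) and $N\le\beta\tau$, this is at most $(1-\beta)\tau$. The lemma follows from (7). ∎

### Proof of Lemma 2

Let $W_j$ be the set of positions of color $j$, and put $h=\lceil4P\sqrt T\rceil$. Split $W_j$, and separately the whole frame, into consecutive blocks of $h$ positions, the last possibly shorter. A *pass* spends one round on each pair consisting of a block of $W_j$ and a block of the frame, as in a block nested-loop join. Each round draws at most $2h\le9P\sqrt T$ cells.

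Each of the three operations takes one pass. In operation 1, a flow's oldest remaining packet of color $j$ is never dropped, and it meets every other such packet in some round. In operations 2 and 3, no marker of step $j$ is dropped, and each pair of a marker and a frame position is treated exactly once. A flow has at most one marker, so the count is exact. The number of plain packets is known from the colors.

The final selection is one scan of $\lceil F/h\rceil$ rounds. It keeps each remaining plain packet with probability equal to the number still wanted divided by the number still to be scanned.

Since $\sum_j|W_j|\le F$, the total number of rounds is at most
$$3(F/h+J+1)(F/h+1).$$
Here $F/h\le\sqrt T/4$. Choose $T_0\ge M$ so that $J+1\le\sqrt T/4$ for all $T\ge T_0$. The total is then at most $3T/4$.

The registers hold the frame boundaries, the step, the current operation, the starting addresses of two blocks and a constant number of counters. Blocks are rebuilt from the colors in each round. Averaged over a frame, this takes $O_{\varepsilon,P}(\sqrt T\log T)$ color evaluations per slot. ∎

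### Proof of Lemma 3

We first take independent colors and prove $\mathbb EU\le\eta z$ and $\mathbb ED\le7\eta z$.

*Marker ranks.* Rank the flow's packets $1,\dots,n$ from oldest to youngest, and extend their colors to an infinite independent sequence. Put $R_0=0$, and let $R_j$ be the first rank after $R_{j-1}$ with color $j$. The gaps $R_j-R_{j-1}$ are independent and geometric, with means $g_j$.

If $R_j\le n$, the marker of step $j$ has rank $R_j$. Indeed, by induction, the earlier steps removed exactly those packets of color $j$ whose rank is below $R_{j-1}$. Consequently
$$k_l\le\min(R_l,n).\tag{8}$$
Also, by operation 2, every marker of a flow is younger than all its earlier markers.

*Concentration.* Let $\eta^{-7}\le v\le PT$ and $j=j(v)$. We have $g_{j+1}=g_1+\gamma r_j$ and $g_1\le2\gamma v$, so $g_{j+1}\le3\gamma v\le\eta v$. It follows that
$$(1-2\eta)v\le r_j\le(1-\eta)v,\qquad\operatorname{Var}R_j\le g_{j+1}r_j\le3\eta^3v^2.\tag{9}$$
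Since $\mathbb ER_j=r_j$, the Cauchy–Schwarz and Chebyshev inequalities give
$$\mathbb E(R_j-v)_+\le\eta v,\qquad\Pr\bigl(R_j\notin[(1-3\eta)v,\,v]\bigr)\le3\eta.\tag{10}$$

*Upper bound.* Put $U=(\min(R_{j(x)},n)-x)_+$. By (8), $k_l\le z+U$ for $l\le j(x)$. If $n\le x$, then $U=0$. Otherwise $z=x$, and (10) gives $\mathbb EU\le\eta z$.

*Lower bound.* Let $Z$ be the number of colored packets among the flow's first $\lfloor z\rfloor$. Then $\mathbb EZ\le\eta z$. We define a bad event $Q$ in two cases.

If $z\ge\eta^{-7}$, let $Q$ be the event $R_{j(z)}\notin[(1-3\eta)z,z]$. By (10), $\Pr(Q)\le3\eta$. Outside $Q$, the marker of step $j(z)$ has rank $R_{j(z)}$, and all later markers are younger. As $j(z)\le j(x)$, we get $k_l\ge(1-3\eta)z-Z$ for all $l\ge j(x)$.

If $z<\eta^{-7}$, then $z=n$. Let $Q$ be the event that some packet of the flow has color at least $j=j(x)$. By (9) and $g_{j+1}\ge\gamma r_j$,
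$$\sum_{l\ge j}\frac1{g_l}=\frac{(1+\gamma)^2}{\gamma g_{j+1}}\le\frac2{\gamma^2x}.$$
Hence $\Pr(Q)\le2\eta^{-13}/x\le2\eta$. Outside $Q$ the flow has no marker from step $j(x)$ on, so $k_l=z-Z$ for all $l\ge j(x)$.

In both cases $D=3\eta z+Z+z\mathbf 1_Q$ has the required property, and $\mathbb ED\le7\eta z$.

*The short seed.* We use Nisan's theorem [18] in the following form. For every $w$ and $F\le2^w$, an explicit generator stretches a seed of $O(w\log F)$ bits to $F$ blocks, each of $\Theta(w)$ and at least $w$ bits. Any automaton with at most $2^w$ states that reads the blocks once, in order, ends in a distribution within total variation $2^{-w}$ of that obtained from independent uniform blocks. Each block can be computed from the seed by $O(\log F)$ hash evaluations.

The scheme derives the color of position $u$ from block $u$, rounding the color probabilities to multiples of $2^{-w}$. For a fixed frame, flow and $x$, the variables $U$ and $D$ can be computed by reading the colors once, in order. The automaton records the position, the current level, the ranks $R_{j(x)}$ and $R_{j(z)}$ if reached, the count $Z$ and one flag. This takes $O(\log T)$ bits.

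Both variables lie in $[0,3PT]$. Rounding and the generator therefore change their means by at most $3PT(PTJ+1)2^{-w}$. For a suitable $w=O(\log T)$, this is at most $\eta\le\eta z$, which gives the stated bounds. The proof of Theorem 3 uses no independence between flows, so nothing more is required of the generator. ∎

### Proof of Corollary 1(c)

Take $\varepsilon$ and $T$ as in part (b). If $d\ge9P\sqrt T$, use the stateless scheme. For large $c_3$, this covers the case $s\le d$.

Otherwise $s>d$, so $ds\ge c_3N/2$, and also $d<9P\sqrt T\le PT$. Run the same procedure, but organize each pass differently. Load $W_j$ into the table in blocks of $s$ headers. For each block, draw the whole frame at $d$ cells per slot and test the drawn packets against the table. The outcome of each operation is unchanged.

A pass takes at most $2\lceil|W_j|/s\rceil\lceil F/d\rceil$ slots. The whole procedure therefore takes at most
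$$6\Bigl(\frac{PT}s+J+1\Bigr)\frac{2PT}d$$
slots. This is at most $T$ when $ds\ge24P^2T$ and $d\ge24P(J+1)$. Since $T=O(N)$ and $J=O(\log N)$, both conditions hold for large $c_3$. ∎
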